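# Low-Dimension-to-High-Dimension Generalization from Polylogarithmic Dimension And Its Implications for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Low-Dimension-to-High-Dimension (LDHD) generalization, a model fitted on low-dimensional subspaces must be correct on the whole space. Existing theory achieves this by matching the model's inductive bias to the task. We show that, for standard smooth networks, bounded size and depth are bias enough. Two sigmoid networks with $L$ hidden layers and $W$ neurons in total agree everywhere if they agree on all inputs with at most $(\log_2 4W)^L$ nonzero coordinates. This holds for all parameter values and in every ambient dimension, and for fixed $L$ it is optimal up to a factor $1+o(1)$.

We prove a counterpart for deep softmax Transformers with arbitrary position embeddings and no layer normalization. If two such models differ on a sequence, then they differ on a subsequence of $O_L(\log^L w)$ tokens after an arbitrarily small perturbation of the attention logits. Here $L$ counts sublayers and $w$ counts heads and neurons. The exponent is optimal, and without the perturbation $\Omega(w)$ tokens are needed. Thus every such Transformer that exactly fits another on short perturbed sequences generalizes to long ones, whichever algorithm found it.

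## 1. Introduction

Chen et al. (2025a) interpret length generalization as generalization from a low-dimensional subspace to a high-dimensional space. Their No-Free-Lunch Theorem shows that some prior is indispensable. For random features and position-only linear attention, they identify the prior that gradient descent supplies, and find that it succeeds only on targets aligned with it. They leave deeper and more realistic models open.

We ask how much task knowledge a deep model needs. Suppose that small instances may occupy any coordinates, and that all we know about the target is that some network computes it. How many coordinates must be active together before *every* network that fits the data is correct?

**Example 1.** The networks $\tanh(x_1+x_2)$ and $\tanh(x_1)+\tanh(x_2)$ agree on both axes, so one-dimensional data cannot separate them. More generally, let $\sigma$ be the sigmoid, choose $b$ with $\sigma^{(m)}(b)\ne0$, and set

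$$G_m(u)=\sum_{T\subseteq[m]}(-1)^{m-|T|}\,\sigma\Big(b+\sum_{t\in T}u_t\Big)=u_1\cdots u_m\big(\sigma^{(m)}(b)+O(\|u\|)\big).$$

This network vanishes whenever one argument is zero, and it uses $2^m$ neurons. Composing such networks in a tree of depth $L$ hides an interaction among $m^L$ coordinates.

We prove that no choice of parameters hides an interaction much more cheaply.

### 1.1 Our Main Works

**A Sharp Dimension Threshold for Deep Networks.** Theorems 1 and 2 determine the training dimension that forces LDHD generalization, including its leading constant. They cover sigmoid, SiLU and gated networks, as well as linear and sigmoid attention. They assume nothing about genericity, norms or the optimizer, and the learner's architecture may differ from the target's.

**Length Generalization of Softmax Transformers.** We give each token a weight in every softmax, so that weight zero deletes it. Short sequences then become low-dimensional coordinate subspaces, even when the tokens are discrete. Theorem 3 gives a sufficient training length that is polylogarithmic in the width and independent of the vocabulary, position embedding and test length. Theorem 4 shows that its exponent is optimal.

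**An Isolation Lemma.** The Ax–Schanuel theorem lets us treat exponentials as formal variables. Restriction to a subspace can merge these variables and cause cancellations. Lemma 2 shows that cancellation is prevented by keeping logarithmically many well-chosen exponents nonzero. Each exponent is a shallower network, so each layer costs one logarithmic factor.

Section 3 defines the problem, Section 4 states the results, and Section 5 draws consequences. The proofs are in Appendix B.

### 1.2 Notations

Logarithms are in base 2, and $[N]=\{1,\dots,N\}$. For $S\subseteq[N]$, let $X_S=\{x\in\mathbb R^N:x_i=0\text{ for }i\notin S\}$, and let $\mathcal X_k=\bigcup_{|S|\le k}X_S$. The support of a monomial $x^\alpha$ is $\operatorname{supp}\alpha=\{i:\alpha_i>0\}$.

## 2. Related Work

**Guarantees for length generalization.** Abbe et al. (2023) study training on Hamming balls, the Boolean version of $\mathcal X_k$. Chen et al. (2025a;b) analyze position embeddings through position-only linear attention. Ahuja and Mansouri (2024) prove exact generalization for structured one-block models, and approximate generalization for deeper Lipschitz classes. Huang et al. (2025) prove generalization in the limit under an idealized regularizer. Izzo et al. (2025) give norm-dependent bounds for one and two layers.

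At arbitrary depth, Yang et al. (2026) show that C-RASP has no computable training length, and that fixed-precision Transformers need exponential length in the worst case. Henry et al. (2026) give further multi-layer bounds at fixed precision. Our polylogarithmic bound uses richer observations than these works, namely exact real outputs on weighted sequences.

**Identifiability.** Fefferman (1994) and Vlačić and Bölcskei (2019) recover a network from its entire input-output map, and Konda (2026) studies this question for deep attention. We ask when a low-dimensional part of the map determines the rest, including at degenerate parameters. Marcotte and Bruna (2026) apply Ax–Schanuel to attention networks in their study of interpolation.

**Origins of the techniques.** Monomials of small support are a standard tool in polynomial identity testing (Agrawal et al., 2013). Our Lemma 3 adapts an argument of Forbes and Shpilka (2013). Lemma 2 builds on two familiar ideas: isolating one object by halving (Wigderson and Yehudayoff, 2012), and removing ridge functions by directional derivatives (Diaconis and Shahshahani, 1984). The network $G_m$ and its compositions are variants of the multiplication networks of Lin et al. (2017) and Rolnick and Tegmark (2018).

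## 3. LDHD Generalization

**Definition 1 (LDHD Dimension).** The *LDHD dimension* of a class of functions on $\mathbb R^N$ is the least $k$ such that any two members that agree on $\mathcal X_k$ are equal.

Our functions are real-analytic, so agreement on a set of positive measure in $X_S$ implies agreement on $X_S$. Suppose that the training distribution has a density on each subspace of the LDHD dimension, and that the target and learner lie in the class. Then zero population training loss implies zero loss under every test distribution.

Chen et al. (2025a) train on the single subspace $X_{[k]}$. For permutation-invariant functions, this is equivalent to training on $\mathcal X_k$. In general the placement must vary, since $X_{[k]}$ cannot distinguish $\tanh(x_N)$ from zero.

## 4. Main Results

### 4.1 Deep Networks

**Definition 2 (Network).** A *network of arity $D\ge1$* on $\mathbb R^N$ consists of an ordered list of gates and an output expression.

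- An *expression* is a finite sum of terms $\mu\rho$. Here $\mu$ is a monomial of degree at most $D$ in the inputs and normalization gates. The factor $\rho$ is a real rational function of at most $D$ exponential gates, whose denominator has no zero on $\mathbb R^N$.
- An *exponential gate* computes $e^g$, and a *normalization gate* computes $g^{-1/2}$ with $g>0$ everywhere. In both cases $g$ is an expression in earlier gates.
- The *depth* of an expression is the largest depth of a gate in it, or 0 if it has none. The gate $g^{-1/2}$ has the depth of $g$, and $e^g$ has depth one greater.

The number of terms and the sizes of the coefficients are unrestricted.

Call an activation *admissible* if it has the form $t^\epsilon\rho(e^{q(t)})$, where $\epsilon\in\{0,1\}$, $q$ is a polynomial of degree at most 3, and $\rho$ is rational with no positive pole. Sigmoid, tanh, SiLU, Mish and the tanh form of GELU are admissible. Each such neuron uses one exponential gate. Arity at most adds under multiplication, which gives the following values for $L$ layers.

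| Architecture | Arity $D$ | Normalization gates |
|---|---|---|
| Sigmoid or tanh, with any skip connections | $1$ | $0$ |
| Admissible activations | $\le 3L$ | $0$ |
| The same, with one LayerNorm per layer | $O(L)$ | $L$ |
| SwiGLU, linear attention or sigmoid attention | $2^{O(L)}$ | $0$ |

**Theorem 1.** *Let $c$ and $f$ be networks on $\mathbb R^N$ of arity $D$ and depth at most $L$. Suppose that together they have at most $W\ge1$ exponential gates and $H$ normalization gates. Put $D_H=D(4D)^H$. If $f=c$ on $\mathcal X_k$ for*

$$k=\big\lfloor D_H^{\,L+1}\log^L(4W)\big\rfloor,$$

*then $f=c$ on $\mathbb R^N$.*

**Theorem 2.** *Let $L\ge1$, $m\ge2$ and $N\ge k=D^{L+1}m^L$. There is a nonzero network of arity $D$ and depth $L$, built from sigmoid neurons and products, that vanishes on $\mathcal X_{k-1}$. It has at most $2^{m+1}(Dm)^L$ exponential gates and no normalization gates.*

Adding this network to any target gives a wrong interpolator. Taking $m=\lfloor\log W-L\log(D\log W)\rfloor-1$ shows that the two theorems match.

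**Corollary 1.** *Fix $L,D\ge1$, and let $N\ge D^{L+1}\log^LW$. The networks of arity $D$ and depth at most $L$, with at most $W$ exponential gates and no normalization gates, have LDHD dimension*

$$(1+o(1))\,D^{L+1}\log^LW\qquad(W\to\infty).$$

*For ordinary sigmoid or tanh networks it is $(1+o(1))\log^LW$.*

**Example 2 (The activation matters).** On $[0,1]^N$, the single neuron $\operatorname{ReLU}(\sum_ix_i-k)$ vanishes on all $k$-sparse inputs. Even analytic activations can fail. For $t>0$,

$$\prod_i(1+te^{x_i})=\exp\Big(\sum_i\operatorname{softplus}(x_i+\ln t)\Big).$$

The left side has degree $N$ in $t$, so its value at $t=-1$ is a fixed linear combination of its values at $t=1,\dots,N+1$. Hence two layers with $O(N^2)$ softplus and exponential neurons compute $\prod_i(1-e^{x_i})$, which vanishes on $\mathcal X_{N-1}$.

### 4.2 Softmax Transformers

A softmax Transformer has one normalization for each head and position, which is too many for Theorem 1. We use the token weights as coordinates instead.

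**Definition 3 (Transformer on Weighted Sequences).** A *weighted sequence* has $n\ge2$ tokens. Token $i$ has a symbol $u_i$, a position index $p_i$ and a weight $x_i>0$. The first symbol is a reserved [BOS], and $x_1=x_n=1$.

The initial state $h_i$ is an arbitrary vector-valued function of $(u_i,p_i)$. Each *sublayer* replaces $h_j$ by an affine function of $h_j$ and the outputs of its *units*. These are either neurons $\varphi(a^\top h_j+b)$ with admissible $\varphi$, or heads

$$\frac{1}{Q_j}\sum_{i\in I_j}x_ie^{s_{ji}}v_{ji},\qquad Q_j=\sum_{i\in I_j}x_ie^{s_{ji}}.$$

The score $s_{ji}$ is a polynomial of degree at most 2 in $(h_j,h_i)$, and $v_{ji}$ is affine in $h_i$. Their coefficients are arbitrary functions of $(p_j,p_i)$. Whether $i\in I_j$ depends only on $(p_j,p_i)$, except that [BOS] is always visible. The output is a real affine function of the final state $h_n$.

Unit weights give the usual Transformer. The definition includes causal and bidirectional masks, APE, RPE, RoPE and ALiBi. A weight $x_i$ adds $\ln x_i$ to the logits of key $i$, as in the proportional attention of Bolya et al. (2023). Next-token distributions are covered by taking differences of logits as outputs.

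A *subsequence* keeps the first and last tokens, and every retained token keeps its position index.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let two Transformers have at most $L$ sublayers each and at most $w$ units in total, and put*

$$N_0=\big(CL^3\log(2Lw)\big)^L.$$

*Every sequence on which their outputs differ has a subsequence of at most $N_0$ tokens on which they differ for almost every choice of interior weights.*

**Theorem 4.** *The following hold for causal Transformers with sigmoid neurons and no position embedding.*

1. *For $m\ge2$, some Transformer with $L$ sublayers and at most $2^{m+1}m^{L-1}$ units outputs zero on every weighted sequence of at most $m^L$ tokens, but not on every unit-weight sequence.*
2. *For $w\ge2$, some Transformer with two sublayers and $w$ units outputs zero on every unit-weight sequence of at most $w$ tokens, but not on all longer ones.*

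Thus, at fixed depth, the worst-case training length is $\Theta(\log^Lw)$ with weights and $\Omega(w)$ without them. Weights in any interval $(1-\varepsilon,1+\varepsilon)$ suffice.

**Remark 1.** The proof also covers the content-dependent embedding RPE-Square of Chen et al. (2025a), with weights in its inner softmaxes. These count as the heads of one extra sublayer. SwiGLU is covered if $CL^3$ is replaced by $C^L$.

Integer weights amount to repeating tokens. This gives a consequence with no perturbation at all.

**Corollary 2.** *Suppose that the Transformers in Theorem 3 are bidirectional and have no position embedding. If they agree on all ordinary strings with at most $N_0$ distinct symbols, then they agree on all strings.*

## 5. Further Implications

### 5.1 Position Embeddings for Length Generalization

Call two tuples of position indices *equivalent* if each of the two models has the same initial-state maps, attention coefficients and mask on both tuples. Theorem 3 immediately gives a design criterion.

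**Corollary 3.** *Suppose that the models agree on every training tuple of indices, for all symbols and all interior weights near 1. If every subsequence of at most $N_0$ tokens of a test input has indices equivalent to a training tuple, then the models agree on that input.*

Corollary 2 of Chen et al. (2025a) requires training to cover the relevant *pairs* of positions. For deep softmax models, covering $N_0$-tuples suffices. For causal models this gives three cases:

- With no position embedding, consecutive indices suffice for all test lengths.
- With RPE clipped at distance $R$, indices up to $RN_0$ suffice for all test lengths, because longer gaps can be shortened to $R$.
- With an arbitrary embedding, it suffices to randomize the indices over the test range, as Ruoss et al. (2023) do.

### 5.2 Finite Samples and Gradient Descent

Fix a target and a learner $f_\theta$, $\theta\in\mathbb R^P$, satisfying the size bounds of Theorem 1 or 3. Assume that $f_\theta(x)$ is jointly analytic and is built from arithmetic, square roots and exponentials. A *piece* is a subspace $X_S$ from Theorem 1, or the weight space of a sequence of at most $N_0$ tokens. For Transformers, take finite sets of symbols and indices.

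**Corollary 4.**

1. *Draw $P+1$ independent samples from a density on each piece. Almost surely, every $f_\theta$ that fits them equals the target everywhere.*
2. *Let the training distribution give each piece positive mass and a compactly supported density. Let the test distribution have compact support and bounded length. For every compact $\Theta\subset\mathbb R^P$, there are $A,\beta>0$ such that the square losses satisfy $\mathcal L_{\rm test}\le A\,\mathcal L_{\rm train}^{\beta}$ on $\Theta$.*

In particular, the test loss tends to zero along any bounded trajectory whose population training loss tends to zero.

## 6. Conclusion and Discussion

For deep networks with sigmoid-type activations, LDHD generalization of a realizable target needs no task-specific inductive bias. It is forced once the training dimension reaches a power of the logarithm of the model size, and the optimal exponent is the depth. The same law holds for softmax Transformers on weighted sequences.

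The results have three main limitations.

- They concern exact real outputs, and the constants in Corollary 4 cannot be uniform. For example, $\sigma(\sum_i\tanh x_i-N/2)$ is at most $e^{k-N/2}$ on $\mathcal X_k$ but close to 1 on some dense inputs.
- Theorem 3 needs target values on weighted sequences. These are available in distillation and equivalence testing, but not in an ordinary labeled corpus.
- We do not cover per-token layer normalization in Transformers.

Removing the last restriction, and finding conditions for quantitative stability, remain open.

## A. Background

**Ax–Schanuel** (Ax, 1971). Let $\gamma_1,\dots,\gamma_q$ be analytic germs at the origin that vanish there and are linearly independent over $\mathbb Q$. Then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\gamma_1,\dots,\gamma_q,e^{\gamma_1},\dots,e^{\gamma_q})\ge q+\operatorname{rank}(\partial\gamma_a/\partial x_i).$$

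**Hahn Series.** Order a group $\Gamma\cong\mathbb Z^q$ lexicographically. The formal sums $\sum c_\gamma z^\gamma$ with well-ordered support form a field containing the Laurent polynomial ring $\mathbb R[\Gamma]$. The sums supported in a given subgroup form a subfield. For a linear form $\omega$, the rule $\partial_\omega z^\gamma=\omega(\gamma)z^\gamma$ defines a derivation.

**O-minimality** (Wilkie, 1996; van den Dries, 1998). A subset of $\mathbb R$ definable from arithmetic, order and exponentiation is a finite union of points and intervals. Definable sets have a dimension, which projections do not increase. A definable family over $\mathbb R^P$ with fibers of dimension at most $r$ has dimension at most $P+r$. Definable sets of less than full dimension are null.

**Łojasiewicz Inequality** (Bierstone and Milman, 1988). Let $u,v$ be real-analytic on $\mathbb R^P$ with $u^{-1}(0)\subseteq v^{-1}(0)$. On each compact set, $|v|\le A|u|^\beta$ for some $A,\beta>0$.

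## B. Proofs

### B.1 Three Lemmas

We work with real-analytic germs at $x=0$. A set $S$ is a *witness* for a germ $f$ if $f|_{X_S}\ne0$. Supersets of witnesses are witnesses.

Call a finite family of germs $(g_a)$ *closed* if, after restriction to any $X_S$, every $g_a$ is algebraic over the field generated by $\mathbb R$, the coordinates and all the $e^{g_b}$. This holds if each $g_a$ is built from these functions by arithmetic and square roots, with denominators nonzero and radicands positive at the origin.

Fix a closed family. Let $\Gamma$ be the additive group generated by the germs $g_a-g_a(0)$. It is free abelian of finite rank. Let $V$ be its $\mathbb Q$-span. We use two rings of *formal* rational functions:

- $\mathcal O$ consists of quotients of elements of $\mathbb R[\Gamma]$ whose denominator is nonzero at $z=1$.
- $\mathcal A$ consists of quotients of elements of $\mathbb R[\Gamma][x]$ whose denominator is nonzero at $(z,x)=(1,0)$.

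Each $F\in\mathcal A$ has an expansion $\sum_\alpha F_\alpha x^\alpha$ with $F_\alpha\in\mathcal O$. Substituting $e^{\gamma(x)}$ for $z^\gamma$ turns $F$ into a germ $\bar F$.

Let $K_S=\{\gamma\in V:\gamma|_{X_S}=0\}$. Let $\pi_S$ replace each $z^\gamma$ by $z^{\gamma|_{X_S}}$ and set $x_i=0$ for $i\notin S$. It is a homomorphism from $\mathcal A$ to the corresponding ring of the restricted family, and $\overline{\pi_SF}=\bar F|_{X_S}$.

**Lemma 1.** *If $\pi_SF\ne0$, then $S$ is a witness for $\bar F$.*

*Proof.* Work on $X_S$. Take a basis of the restricted group. Append coordinates to obtain a $\mathbb Q$-basis $\gamma_1,\dots,\gamma_q$ of the span of this group and all $x_i$, $i\in S$. Its Jacobian has rank $|S|$.

By closedness, every $\gamma_a$ is algebraic over $E=\mathbb C(x_S,e^{\gamma_1},\dots,e^{\gamma_q})$. Ax–Schanuel therefore gives $\operatorname{trdeg}E\ge q+|S|$. Hence the $q+|S|$ generators of $E$ are algebraically independent, and the nonzero numerator of $\pi_SF$ evaluates to a nonzero germ. ∎

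**Lemma 2 (Isolation).** *Suppose that every nonzero $\gamma\in\Gamma$ has a witness of size at most $\kappa$. Let $F\in\mathcal A$ have a nonzero coefficient $F_\alpha=R_1+\dots+R_M$. Suppose that each $R_a$ is a rational function of the $z^\gamma$ with $\gamma\in\Gamma\cap V_a$, where $V_a\subseteq V$ is a subspace of dimension at most $\Delta$. Then $\bar F$ has a witness of size at most*

$$|\operatorname{supp}\alpha|+(\log M+\Delta)\kappa.$$

*Proof.* It suffices to find $S\supseteq\operatorname{supp}\alpha$ of at most this size with $\pi_SF_\alpha\ne0$. That is the coefficient of $x^\alpha$ in $\pi_SF$, so Lemma 1 then applies.

**Step 1: a minimal cover.** Let $\Sigma\ne\emptyset$ be the support of the Hahn series of $F_\alpha$. It lies in $\bigcup_aV_a$. Finite unions of subspaces are Zariski closed, so they satisfy the descending chain condition. Choose a minimal such union that contains $\Sigma$ and lies in $\bigcup_aV_a$. Let $\mathcal U$ be the finite set of its maximal subspaces.

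A vector space over $\mathbb Q$ is not a finite union of proper subspaces. Hence each $U\in\mathcal U$ lies in some $V_a$, and minimality gives

$$\Sigma\cap U\text{ is not covered by finitely many proper subspaces of }U.\tag{1}$$

Let $r\le\Delta$ be the largest dimension in $\mathcal U$, and let $\mathcal U_r$ be the set of members of that dimension. There may be many more than $M$ of them.

**Step 2: an isolated subspace prevents cancellation.** Write $K=K_S$. Suppose that some $U\in\mathcal U_r$ satisfies

$$U\cap K=0,\qquad U+K\ne U'+K\quad\text{for all }U'\in\mathcal U_r\setminus\{U\}.\tag{2}$$

We claim that $\pi_SF_\alpha\ne0$.

Comparing dimensions modulo $K$ gives $U\not\subseteq U'+K$ for every $U'\in\mathcal U\setminus\{U\}$. For each such $U'$, choose a linear form $\omega$ that vanishes on $U'+K$ but not on $U$. Let $\mathcal D$ be the product of the corresponding derivations $\partial_\omega$.

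The support of $\mathcal DF_\alpha$ consists of the points of $\Sigma$ at which none of these forms vanishes. It lies in $U$, and it is nonempty by (1). Thus $\mathcal DF_\alpha$ is a nonzero rational function annihilated by every $\partial_\omega$ with $\omega|_U=0$. Extending a basis of $\Gamma\cap U$ to a basis of $\Gamma$ shows that $\mathcal DF_\alpha=A/B$ with nonzero $A,B\in\mathbb R[\Gamma\cap U]$.

The derivations preserve $\mathcal O$, so also $\mathcal DF_\alpha=A'/B'$ with $A',B'\in\mathbb R[\Gamma]$ and $B'(1)\ne0$. Since $U\cap K=0$, we have $\pi_SA\ne0$. The identity $AB'=A'B$ now gives $\pi_SA'\ne0$, and so $\pi_S\mathcal DF_\alpha\ne0$.

The chosen forms vanish on $K$, so their derivations descend through $\pi_S$. If $\pi_SF_\alpha$ were zero, then $\pi_S\mathcal DF_\alpha$ would be zero too. This proves the claim.

**Step 3: isolating a subspace.** Start with $S=\operatorname{supp}\alpha$. A *move* selects a nonzero $\gamma\in K_S$ and adds to $S$ a witness for it of size at most $\kappa$. Such a witness exists because a nonzero multiple of $\gamma$ lies in $\Gamma$. The new kernel lies in the old one and excludes $\gamma$. We reach (2) in at most $\log M+\Delta$ moves.

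Fix $U_0\in\mathcal U_r$. At most $r$ moves achieve $U_0\cap K=0$. Partition $\mathcal U_r$ into *classes* according to $U+K$, and let $\mathcal C$ be the class of $U_0$. Every member of $\mathcal C$ meets $K$ trivially. Further moves can only split classes. Define

$$\Phi(\mathcal C,K)=\sum_{a:\ V_a\text{ contains a member of }\mathcal C}2^{\dim(K\cap V_a)}.$$

Then $1\le\Phi(\mathcal C,K)\le M2^{\Delta-r}$.

Suppose that $\mathcal C$ has distinct members $U$ and $U'$. Choose $u\in U\setminus U'$, and let $u'$ be the unique element of $U'$ with $u-u'\in K$. Make a move with $\gamma=u-u'$, and call the new kernel $K'$. By the uniqueness of $u'$, we have $u\notin U'+K'$. So $U$ and $U'$ now lie in different classes $\mathcal C_1,\mathcal C_2\subset\mathcal C$.

If some $V_a$ contains a member of each new class, these two members are equal modulo $K\cap V_a$ but not modulo $K'$. Hence $\dim(K'\cap V_a)<\dim(K\cap V_a)$. For the other $V_a$, this dimension does not increase. Therefore

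$$\Phi(\mathcal C_1,K')+\Phi(\mathcal C_2,K')\le\Phi(\mathcal C,K).$$

Continue with the class of smaller potential. After at most $\log M+\Delta-r$ such moves, the class is a singleton. This is (2). ∎

**Lemma 3.** *Let $F\ne0$ be a formal power series over a field of characteristic zero. Suppose that it is a sum of $M$ series, each a power series in at most $D$ linear forms. Then $F$ has a monomial whose support size $k$ satisfies $2^k\le M(k+1)^D$.*

*Proof.* Let $x^\alpha$ be the least monomial of $F$ in graded lexicographic order, and let $k=|\operatorname{supp}\alpha|$. For $T\subseteq\operatorname{supp}\alpha$, the derivative $(\prod_{i\in T}\partial_i)F$ has least monomial $x^\alpha/\prod_{i\in T}x_i$. These $2^k$ derivatives are therefore linearly independent. By the chain rule, the derivatives of order at most $k$ of each summand span a space of dimension at most $\binom{k+D}{D}\le(k+1)^D$. ∎

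### B.2 Proof for Theorem 1

Combine the gates of $f$ and $c$ into one list. All expressions are analytic on $\mathbb R^N$, so a nonzero expression has a nonzero germ. Define

$$\kappa_{-1}=0,\qquad\kappa_\ell=D_H+D_H\log(2W)\,\kappa_{\ell-1}.$$

We show by induction that every nonzero expression $h$ of arity $D$ and depth at most $\ell$ has a witness of size at most $\kappa_\ell$.

**Removing normalization gates.** Suppose that $h$ currently has arity $\delta$. Let $\nu=g^{-1/2}$ be the last normalization gate that occurs in its monomials. We leave occurrences inside exponential gates untouched. Write

$$g^{\lfloor\delta/2\rfloor}h=A+B\nu,$$

where $A$ and $B$ have arity at most $\delta+D\delta/2$ and their monomials contain only earlier normalization gates.

If $A^2g-B^2=g(A+B\nu)(A-B\nu)$ is not identically zero, replace $h$ by it. Otherwise $A=B\nu$, so $g^{\lfloor\delta/2\rfloor}h=2A$, and we replace $h$ by $A$.

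In both cases the new expression is nonzero and vanishes wherever $h$ does, so its witnesses are witnesses for $h$. Its depth is at most $\ell$, and its arity is at most $2\delta+D\delta+D\le4D\delta$. After at most $H$ steps, the arity is at most $D_H$ and the monomials contain only inputs.

**Applying the isolation lemma.** The arguments of the exponential gates of depth at most $\ell$ form a closed family. For $\ell=0$, its group $\Gamma$ is zero. For $\ell\ge1$, every element of $\Gamma$ is an expression of arity $D$ and depth at most $\ell-1$. In either case, its nonzero elements have witnesses of size at most $\kappa_{\ell-1}$.

Replace each $e^g$ in $h$ by $e^{g(0)}z^{g-g(0)}$. This gives $F\in\mathcal O[x]$ of degree at most $D_H$ with $\bar F=h$. Choose a nonzero coefficient $F_\alpha$, and group its terms by the exponential gates they use. There are at most $W^{D_H}$ groups, each involving at most $D_H$ exponents. Lemma 2 gives a witness of size at most $\kappa_\ell$.

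Finally, $\kappa_L\le D_H(D_H\log(2W)+1)^L\le D_H^{L+1}\log^L(4W)$. So if $f-c$ is nonzero, it is nonzero somewhere on $\mathcal X_k$. ∎

### B.3 Proof for Theorem 2

A *block* of level 0 is a product of $D$ inputs. A block of level $\ell$ is a product of $D$ copies of $G_m$, applied to $Dm$ blocks of level $\ell-1$ on disjoint inputs.

A block of level $L$ has arity $D$ and depth $L$, and it uses $k=D(Dm)^L$ inputs. It contains at most $2D(Dm)^{L-1}$ copies of $G_m$, each with $2^m$ gates. By Example 1 and induction, it vanishes when any of its inputs is zero, and its lowest Taylor term is a nonzero multiple of their product. ∎

### B.4 Proof for Theorem 3

Choose a shortest subsequence on which the outputs differ for some positive weights, and let $n$ be its length. We may assume $n>2$. Let $f(x)$ be the difference of the outputs as a function of the $n-2$ interior weights.

Since [BOS] is always visible, $f$ is analytic on a neighborhood of the closed orthant. Hence it is nonzero for almost all positive weights, and its germ at 0 is nonzero. Setting a weight to zero deletes that token from the computation of all other states. By minimality, the only witness for $f$ is the set of all interior tokens. We now bound the size of a witness.

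**Atoms.** Consider both models. An *atom* is an interior weight $x_i$, a factor $e^{s_{ji}}$ or $1/Q_j$ of a head, or the factor $\rho(e^{q(t)})$ of a neuron at one token. There are at most $3wn^2$ atoms. Call the functions $s_{ji}$ and $q(t)$ *exponents*.

The initial states are constants. Each state is a polynomial in atoms, and a sublayer raises its degree by at most 3. Hence the outputs and exponents are polynomials of degree at most $D=9L$ in atoms. Put $\lambda=\log(4wn^3)$. Any such polynomial has at most $M=(4wn^2)^D$ terms, and $\log M\le D\lambda$.

A function has *level $\ell$* if it is a polynomial of degree at most $D$ in the weights and the atoms of the first $\ell$ sublayers. Define

$$\kappa_0=0,\qquad\kappa_\ell=D\lambda+3D^2\lambda\,\kappa_{\ell-1}.$$

We claim that every nonzero function $h$ of level $\ell\ge1$ has a witness of size at most $\kappa_\ell$.

**Induction.** The exponents of the first $\ell$ sublayers form a closed family. For $\ell=1$ they are constants, so $\Gamma=0$. For $\ell>1$, every element of $\Gamma$ has level $\ell-1$. In both cases, nonzero elements of $\Gamma$ have witnesses of size at most $\kappa_{\ell-1}$.

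Write $h=\bar F$ by replacing each $e^g$ with $e^{g(0)}z^{g-g(0)}$. View $F$ as a power series in $x$ over the fraction field of $\mathbb R[\Gamma]$. Over this field, each $Q_j$ is *affine* in $x$, with nonzero constant term. Every term of $F$ is therefore a power series in at most $D$ linear forms. Lemma 3 gives $F_\alpha\ne0$ with

$$k:=|\operatorname{supp}\alpha|\le\log M+D\log n=D\lambda.$$

To compute $F_\alpha$, we may set the formal variables $x_i$ outside $\operatorname{supp}\alpha$ to zero, leaving $z$ unchanged. Each $Q_j$ then contains at most $k+2$ exponentials, counting those of the first and last tokens. Every other atom contains at most one. Thus $F_\alpha$ is a sum of at most $M$ rational functions, each of at most $\Delta=D(k+2)$ exponentials. Since $\log M+\Delta\le3D^2\lambda$, Lemma 2 proves the claim.

**Removing the dependence on $n$.** We obtain $n-2\le\kappa_L\le(4D^2\lambda)^L$, so $n\le(5D^2\lambda)^L$. For $y=n^{1/L}$, this reads

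$$y\le a+b\log y,\qquad a=5D^2\log(4w),\quad b=15D^2L.$$

Since $\log y\le\log(2b)+y/(2b)$, it follows that $y\le2a+2b\log(2b)=O(L^3\log(2Lw))$. ∎

For Remark 1, the RPE-Square bias is a linear combination of products of two inner attention probabilities. It has degree at most 6 in the atoms of the extra sublayer, and zero weights still delete tokens. A SwiGLU sublayer changes the degree from $\delta$ to at most $2\delta+1$, so the same proof applies with $D=2^{O(L)}$.

### B.5 Proof for Theorem 4

**Part 1.** Take $m^L$ symbols besides [BOS], with one-hot initial states, and divide them into groups of size $m$. Let $\mu_t$ be the total weight of symbol $t$, and let $Z$ be the total weight of the sequence.

For each subset $T$ of a group, use a head whose score is $\ln2$ on symbols in $T$ and 0 elsewhere, and whose value is the indicator of [BOS]. At the last token it outputs $1/(Z+\sum_{t\in T}\mu_t)$. The alternating sum over $T$ is an $m$-fold finite difference of $1/Z$. It is zero if some symbol of the group is absent. Otherwise it is nonzero, because the $m$-th derivative of $1/Z$ has constant sign.

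Scale these $m^{L-1}$ sums by a small constant and feed them to a tree of copies of $G_m$, using $L-1$ sublayers. The total number of units is at most $2^{m+1}m^{L-1}$.

The output is zero whenever a symbol is absent, as happens in every sequence of at most $m^L$ tokens. By Example 1, a small enough scaling makes it nonzero on a unit-weight sequence that contains each symbol once.

**Part 2.** One uniform head computes $t=1/n$ from the indicator of [BOS]. The functions $1,\sigma(t),\dots,\sigma((w-1)t)$ are linearly independent, as their rates of decay at $-\infty$ differ. Some nonzero combination of them vanishes at $t=1/2,\dots,1/w$. Being analytic at 0, it cannot vanish at every $1/n$. ∎

### B.6 Proof for Corollary 2

Fix a sequence of at most $N_0$ tokens. Copies of a token have identical states, so an integer weight $r$ has the same effect as $r$ copies. The difference of the outputs thus vanishes at all positive integer weights. By o-minimality and analyticity, applied to one variable at a time, it vanishes at all positive weights. Theorem 3 finishes the proof. ∎

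### B.7 Proof for Corollary 4

**Part 1.** We use a dimension count in the manner of Sontag (2002). A piece of dimension zero is a single point, which is sampled. On a piece of dimension $q\ge1$, consider the tuples $(\theta,x^{(1)},\dots,x^{(P+1)})$ such that $f_\theta$ fits the target at these points but not on the whole piece.

This set is definable. A nonzero analytic function has a zero set of dimension at most $q-1$, so the set has dimension at most $P+(P+1)(q-1)<(P+1)q$. Its projection to the samples is null. There are finitely many pieces, so almost surely every interpolator is correct on all of them. Now apply Theorem 1 or 3.

**Part 2.** Both losses are analytic in $\theta$, since the distributions are compactly supported. By Theorem 1 or 3, every zero of $\mathcal L_{\rm train}$ is a zero of $\mathcal L_{\rm test}$. The Łojasiewicz inequality gives the bound. ∎
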